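# Utility Learning from Noisy Nash Play: Exact Rates for One, Two, and More Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner issues incentives to agents with unknown cost parameters and observes the resulting Nash equilibria. In every round, hidden bounded shocks perturb the agents' marginal costs. We determine how fast the parameters can be learned with smooth incentives that keep each cost strictly convex in the agent's own action. After $k$ rounds, the minimax error is of order $k^{-1/2}$ for one agent. For two agents it is of order $k^{-1}$ if some combination of parameters affects an agent's marginal cost through that agent's action alone. In all other cases, including every game with three or more agents, one round per unknown parameter gives any prescribed accuracy and confidence, however large the shocks are. The construction adapts the "digital sundial" of geometric measure theory.

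## 1 Introduction

A platform or regulator that wants to coordinate its users must usually infer their preferences from how they respond to incentives. The responses also reflect disturbances that the users see and the planner does not. The usual remedy is to average over many rounds, which suggests that $k$ rounds should give an error of order $k^{-1/2}$.

Ratliff and Fiez [1] formulate this problem for continuous games with linearly parameterized costs. Without noise, they prove exponential convergence of their estimates under an excitation hypothesis. With noise, they leave convergence of the estimates open. They also ask when excitation is compatible with driving the agents to a desired response. Vasileiou, Zhang and Zhang [2, 3] have since obtained consistent estimates with affine incentives. In [3] the squared error is $O(k^{-r})$ for any chosen $r\in[1/2,1)$, and shocks to marginal costs are covered. Utility learning in finite games has been studied with payments [4] and from passive observations [5].

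The model of [1] has a feature that affine incentives do not use: an agent's incentive may be a nonlinear function of everyone's actions. We ask how fast types can be learned by a planner who exploits this. With $n$ agents and $m$ parameters each, the answer is as follows.

| Agents | Minimax error after $k$ rounds |
|---|---|
| $n=1$ | $\asymp k^{-1/2}$ |
| $n=2$, with a private direction | $\asymp k^{-1}$ |
| $n=2$ without one, or $n\ge3$ | $0$ for $k\ge nm$ |

A private direction is a change of type that acts through the agent's own action alone, such as a change in own-price sensitivity. The entry $0$ means that every positive accuracy is attainable. Intercepts of marginal costs are counted as part of the shocks. The upper bounds allow adversarial shocks, and the lower bounds hold even for i.i.d. shocks with a known density.

The last row follows from a stronger fact: a single noisy equilibrium can reveal a slope of an agent's marginal cost to arbitrary accuracy. The planner uses the other agents to confine play to a folded curve. The shock determines roughly where on the curve the equilibrium falls, and the slope determines which kind of fold it falls on.

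The curve is an iterated Venetian blind. This device underlies Falconer's sets with prescribed projections, known as digital sundials [6], and their nonlinear versions [7]. Connected zigzag versions appear in [8]. We need a smooth curve that most members of a family of graphs cross exactly once, so we prove the required statement directly. Our use of the equilibrium Jacobian as a source of information has a precedent in identification theory for simultaneous equations [9]. The special role of three agents recalls Nash implementation [10], although our planner has no message space and does not choose the outcome.

Section 2 states the problem. Sections 3 and 4 develop the utility learning and incentive design steps. Section 5 proves the rates, Section 6 gives examples, and Section 7 concludes. The curve is constructed in Appendix A, and the lower bounds are proved in Appendix B.

## 2 Problem Formulation

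Agent $i\in\{1,\dots,n\}$ chooses $x_i\in[-1,1]$. Write $X=[-1,1]^n$, $X^\circ$ for its interior, and $\Pi$ for the projection onto $[-1,1]$. The nominal cost of agent $i$ is
$$f_i(x;\theta_i)=\langle\Phi_i(x),\theta_i\rangle,$$
where $\Phi_i\in C^2(X,\mathbb R^m)$ is known. The type $\theta_i$ is unknown and lies in a known compact convex set $\Theta_i\subset\mathbb R^m$ with nonempty interior. Put $\Theta=\prod_i\Theta_i$ and $\xi_i=D_i\Phi_i$.

Fix $W>0$. Round $k$ has three steps.

1. Nature chooses shocks $w^k\in[-W,W]^n$, which may depend on the types and on all earlier rounds.
2. The planner, who does not see $w^k$, announces incentives $\gamma_i^k:X\to\mathbb R$. It may use past responses and fresh randomness.
3. The planner observes a Nash equilibrium $x^k$ of the game with costs $f_i(x;\theta_i)+w_i^kx_i+\gamma_i^k(x)$. If there are several, nature chooses one.

At an interior equilibrium, $-D_i\gamma_i^k(x^k)=\langle\xi_i(x^k),\theta_i\rangle+w_i^k$. This is the noisy first-order condition of [1].

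**Definition 1.** An incentive $\gamma\in C^2(X,\mathbb R^n)$ is *admissible* if $D_{ii}^2(f_i+\gamma_i)>0$ on $X$ for every $i$ and every $\theta_i\in\Theta_i$.

We allow only admissible incentives. This imposes the second-order constraint of problem (P1) in [1] at all points and for all types. Best responses are then unique and Lipschitz, equilibria exist by Brouwer's theorem, and local Nash equilibria are global ones.

**Assumption 1.** For every $i$ and $b\ne0$, the function $\langle\xi_i(\cdot),b\rangle$ is not constant.

We assume this throughout. A constant term in the marginal cost cannot be distinguished from a shift of the shock.

**Definition 2.** A vector $b\neq0$ is a *private direction* for agent $i$ if $\langle\xi_i(x),b\rangle$ depends only on $x_i$.

Fix $\delta_0\in(0,1/4]$. The *minimax error* $\mathcal E(k)$ is the infimum of the $\varepsilon$ for which some $k$-round planner produces estimates satisfying
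$$\mathbb P\big(\max_i\|\hat\theta_i-\theta_i\|\le\varepsilon\big)\ge1-\delta_0$$
for all $\theta\in\Theta$ and all strategies of nature.

## 3 Utility Learning Formulation

### 3.1 Probes

A *probe* for agent $i$ is a pair of smooth maps $c:[0,1]\to X^\circ$ and $h:[0,1]\to\mathbb R$. The planner aims to confine play to the curve $c$ and to impose the marginal incentive $h(s)$ on agent $i$ at $c(s)$. It also charges that agent a random linear tax $u(x_i-c_i(0))$. The agent's first-order condition then reads
$$G_\theta(s)=y,\qquad\text{where}\quad G_\theta(s)=h(s)+D_if_i(c(s);\theta_i),\quad y=-w_i-u. \tag{1}$$

**Definition 3.** A function $G\in C^1[0,1]$ *crosses $y$ $\kappa$-cleanly* in $I=[s_-,s_+]\subset[\kappa,1-\kappa]$ if
$$G\le y-\kappa\ \text{ on }[0,s_-],\qquad G'\ge\kappa\ \text{ on }I,\qquad G\ge y+\kappa\ \text{ on }[s_+,1].$$

For $\kappa>0$, the equation $G=y$ then has a unique root, denoted $s^*$. Any function within $\kappa/2$ of $G$ in $C^1$ crosses $y$ $(\kappa/2)$-cleanly in the same interval.

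### 3.2 A probe that displays the slope

In the next lemma, $g$ plays the role of the unknown marginal cost along a line, and $\lambda$ is a scale marked on the curve. The proof is in Appendix A.

**Lemma 1.** Let $B,Y\ge1$ and $\varepsilon,\delta\in(0,1)$. There is $\tau>0$ with the following property. For every $\rho\in(0,1)$, there are a smooth curve $(a,h):[0,1]\to[-\rho,\rho]\times\mathbb R$ from $(0,-Y)$ to $(0,Y)$, a step function $\lambda$, and $\kappa>0$ such that:

**(a)** Suppose $|\mu|\le B$, $g\in C^1[-\rho,\rho]$, $g(0)=0$ and $|g'-\mu|\le\tau$. For all $y\in[-Y,Y]$ outside a set of measure at most $\delta$, the function $h+g\circ a$ crosses $y$ $\kappa$-cleanly in an interval on which $|\lambda-\mu|\le\varepsilon$.

**(b)** There is a smooth $H:\mathbb R\times[-2,2]\to\mathbb R$ with $\inf\partial_sH>0$ and $H(s,a(s))=h(s)$ for $s\in[0,1]$.

Part (b) is needed only for two agents.

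## 4 Incentive Design Formulation

We now turn (1) into an equilibrium condition. Fix a bound $U$ on the tax rate.

**Definition 4.** An admissible $\gamma$ *realizes* a probe with tolerances $(\kappa,\eta)$ if the following holds for all $\theta\in\Theta$, $w\in[-W,W]^n$ and $|u|\le U$. Whenever $G_\theta$ crosses $y$ $\kappa$-cleanly, the game with incentive $\gamma$ and the added tax has a unique Nash equilibrium $x$, and $\|x-c(s^*)\|\le\eta$.

For fixed $\kappa$, the triples $(\theta,w,u)$ with a clean crossing form a compact set.

### 4.1 Pinning the other agents

Fix $\gamma_i$ satisfying the convexity condition of Definition 1. Give each $j\ne i$ the incentive
$$\gamma_j(x)=\tfrac{K'}2\big(x_j-\beta_j(x_{-j})\big)^2,$$
with a smooth target $\beta_j$. The *limiting system* requires that $x_j=\Pi\beta_j(x_{-j})$ for $j\ne i$, and that $x_i$ be a best response to $x_{-i}$. In $X^\circ$ it reads $F(x)=0$, where
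$$F_j=x_j-\beta_j\quad(j\ne i),\qquad F_i=D_i(f_i+\gamma_i)-y.$$

**Lemma 2.** Suppose that for each $(\theta,w,u)$ in a compact set, the limiting system has a unique solution $x^*$, with $x^*\in X^\circ$ and $DF(x^*)$ invertible. For large $K'$, the incentive is admissible and each of these games has a unique equilibrium $x$. As $K'\to\infty$, we have $x\to x^*$ and $\gamma_j(x)\to0$ for $j\ne i$, uniformly on the set.

*Proof.* Admissibility is clear. Agent $j$'s optimality condition is
$$x_j=\Pi\big(\beta_j-(D_jf_j+w_j)/K'\big).$$
Let $K'\to\infty$ along a convergent sequence of triples. Every limit point of equilibria solves the limiting system for the limit triple, as does every limit point of the corresponding $x^*$. This gives uniform convergence. The equilibria are eventually interior, so $\gamma_j(x)=O(1/K')$.

Suppose there were two distinct equilibria along such a sequence. They would be zeros of maps converging to $F$ in $C^1$. Their normalized difference would accumulate at a unit vector in $\ker DF(x^*)$, a contradiction. ∎

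### 4.2 Probes with two increasing coordinates

**Lemma 3.** Suppose two distinct coordinates $c_p,c_q$ of a probe are affine with positive slope. Then the probe can be realized with any positive tolerances $(\kappa,\eta)$, with $|\gamma_j(x)|\le\eta$ for all $j$ at the equilibria of Definition 4.

*Proof.* Label the two coordinates so that $p\ne i$. Extend $c$ and $h$ smoothly to $\mathbb R$, keeping $c_p,c_q$ affine, and write $s=c_p^{-1}(x_p)$. Choose a smooth $\chi:\mathbb R\to(0,1)$ with $0\le\chi'\le1$ and $\chi(t)=t$ on $[\kappa/2,1-\kappa/2]$. Set
$$\gamma_i=\tfrac K2\big(x_i-c_i(s)+h(s)/K\big)^2,\qquad \beta_p=c_p\big(\chi(c_q^{-1}(x_q))\big).$$
If $q\ne i$, set $\beta_q=c_q(s)+x_i-c_i(s)$. For the remaining agents, set $\beta_j=c_j(s)$.

Consider a solution of the limiting system. The equation for $p$ gives $s\in(0,1)$. Put $d=x_i-c_i(s)$. Optimality for agent $i$ gives $d=O(1/K)$. For large $K$, therefore, no projection is active, $x_q=c_q(s)+d$, and $x=c(s)+O(1/K)$. Hence
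$$Kd=y-G_\theta(s)+O(1/K),\qquad s=\chi(s+d/c_q'),$$
with a uniform error term. Fix $K$ so large that this error is smaller than $\kappa$, that $\gamma_i$ satisfies the convexity condition, and that $\max h^2/K\le\eta$.

If $s\le s_-$, then $d>0$ and
$$\chi(s+d/c_q')\ge\min\{s+d/c_q',\,1-\kappa/2\}>s,$$
which is impossible. The case $s\ge s_+$ is symmetric. Thus $s\in I$, where $\chi^{-1}(s)=\{s\}$. It follows that $d=0$, $x=c(s)$ and $G_\theta(s)=y$. Conversely, $c(s^*)$ solves the system.

If $DF(c(s^*))v=0$, the rows $j\ne i$ give $v=t\,c'(s^*)$ for some $t$. Row $i$ then gives $t\,G_\theta'(s^*)=0$, so $v=0$. Finally, $\gamma_i(c(s^*))=h(s^*)^2/(2K)\le\eta/2$. Apply Lemma 2. ∎

With three agents, two coordinates can increase while the third oscillates. With two agents, we can still let the rival's action oscillate.

### 4.3 Cross effects with two agents

Let $B\ge1$ bound all $|D_if_i|$ and $|D_jD_if_i|$ on $X\times\Theta$, and put $Y=B+W+3$. Write $\mathbf e_j$ for the coordinate vectors.

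**Lemma 4.** Let $n=2$, $j\ne i$, $U=1$ and $x^0\in X^\circ$. Take $a,h,H$ from Lemma 1, with $\rho<\operatorname{dist}(x^0,\partial X)$. For all small $\sigma>0$, the probe $(c,h)$ with
$$c(s)=x^0+a(s)\mathbf e_j+\sigma s\,\mathbf e_i$$
can be realized with any positive tolerances. The incentives at the equilibria of Definition 4 can be kept below $C\sigma$ in absolute value, where $C$ depends only on $H$.

*Proof.* Extend $a$ smoothly to $\mathbb R$, keeping it so close to $0$ outside $[0,1]$ that $|a|\le\rho$ and
$$H(0,a(s))\le-Y+1\ \text{ for }s<0,\qquad H(1,a(s))\ge Y-1\ \text{ for }s>1.$$
With $s=(x_i-x_i^0)/\sigma$, set
$$\gamma_i=\sigma\int_0^sH(t,x_j-x_j^0)\,dt,\qquad\beta_j=x_j^0+a(s).$$
Since $D_{ii}^2\gamma_i=\partial_sH/\sigma$, the convexity condition holds for small $\sigma$.

In the limiting system, agent $i$'s marginal cost is $H(s,a(s))+D_if_i-y$. It is at most $-1$ for $s<0$ and at least $1$ for $s>1$. This excludes solutions in both ranges, including at $x_i=\pm1$. On $[0,1]$ it equals $G_\theta(s)-y$, so $c(s^*)$ is the only solution. The Jacobian is invertible as in Lemma 3, and $\gamma_i(c(s^*))=O(\sigma)$. Apply Lemma 2. ∎

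## 5 Convergence in the Presence of Noise

We first show that one round measures an entry of the game's Jacobian.

**Theorem 1.** Suppose $n\ge3$ or $i\ne j$. Let $x^0\in X^\circ$ and $\varepsilon,\delta\in(0,1)$. There are a smooth admissible incentive $\gamma$ and a function $\hat\mu:X\to\mathbb R$ with the following property. Add to $\gamma_i$ the tax $u(x_i-x_i^0)$, with $u$ uniform on $[0,1]$. For every $\theta\in\Theta$ and $w\in[-W,W]^n$, with probability at least $1-\delta$:

- the game has a unique Nash equilibrium $x$;
- $|\hat\mu(x)-D_jD_if_i(x^0;\theta_i)|\le\varepsilon$;
- $\|x-x^0\|\le\varepsilon$, and every agent's total incentive at $x$ is at most $\varepsilon$ in absolute value.

*Proof.* Take $B,Y$ as in Section 4.3 and $\tau$ from Lemma 1. Put
$$\mu=D_jD_if_i(x^0),\qquad g(z)=D_if_i(x^0+z\mathbf e_j)-D_if_i(x^0).$$
Choose $\rho<\min\{\varepsilon/4,\operatorname{dist}(x^0,\partial X)\}$ so small that $|g'-\mu|\le\tau$ on $[-\rho,\rho]$ for every type. Lemma 1 supplies $a,h,\lambda,\kappa$.

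If $n\ge3$, choose distinct $p,q\ne j$ and set
$$c(s)=x^0+a(s)\mathbf e_j+\sigma s(\mathbf e_p+\mathbf e_q).$$
If $n=2$, use the curve of Lemma 4 and put $p=i$. As $\sigma\to0$, the function $G_\theta$ converges in $C^1$ to $D_if_i(x^0)+h+g\circ a$, uniformly in $\theta$. Take $\sigma$ small enough that the distance is at most $\kappa/2$.

For fixed $\theta$ and $w$, the number $y-D_if_i(x^0)$ is uniform on a unit interval inside $[-Y,Y]$. With probability at least $1-\delta$, therefore, $G_\theta$ crosses $y$ $(\kappa/2)$-cleanly in an interval $I$ on which $|\lambda-\mu|\le\varepsilon$. The root $s^*$ is at distance at least $\kappa/(2\sup_\theta\|G_\theta'\|_\infty)$ from the ends of $I$.

Realize the probe with tolerances $(\kappa/2,\eta)$, using Lemma 3 or 4. For small $\eta$, the equilibrium satisfies $(x_p-x_p^0)/\sigma\in I$. Set $\hat\mu(x)=\lambda((x_p-x_p^0)/\sigma)$, with $\lambda=0$ outside $[0,1]$. The last assertion follows by taking $\sigma$, and then $\eta$, small. ∎

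**Remark.** The observed $x$ is also an equilibrium for other types, with suitably altered shocks. For types with a substantially different slope, those shocks lie in a small exceptional set, which the random tax is unlikely to hit. If $w_i$ has a density bounded by $M$, one can take $u=0$, and the failure probability is at most $M\delta$.

**Algorithm 1.** For each agent $i$:

1. Choose $m$ pairs $(j,x^0)$ covered by Theorem 1 whose vectors $D_j\xi_i(x^0)$ form a basis of $\mathbb R^m$.
2. For each pair, issue the incentive of Theorem 1 once and record $\hat\mu$.
3. Solve the $m$ equations $\langle D_j\xi_i(x^0),\hat\theta_i\rangle=\hat\mu$.

For a given accuracy, the algorithm uses linear combinations of finitely many smooth functions chosen in advance. Its incentives therefore have the parametric form used in [1].

**Theorem 2.** With constants depending on the model and on $\delta_0$, but not on $k$:

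**(a)** If $n=1$, then $\mathcal E(k)\asymp k^{-1/2}$.

**(b)** If $n=2$ and some agent has a private direction, then $\mathcal E(k)\asymp k^{-1}$.

**(c)** If $n\ge3$, or if $n=2$ and neither agent has a private direction, then $\mathcal E(k)=0$ for all $k\ge nm$.

*Proof.* The lower bounds are proved in Appendix B. We prove the upper bounds here.

**(c)** If $b$ is orthogonal to all $D_j\xi_i(x)$, then $\langle\xi_i,b\rangle$ is constant, so $b=0$. If $b\ne0$ is orthogonal to those with $j\ne i$, it is private. Hence the bases in Algorithm 1 exist. Apply Theorem 1 with $\delta=\delta_0/(nm)$ and $\varepsilon$ arbitrarily small. The linear systems do not depend on $\varepsilon$, so the error is $O(\varepsilon)$.

**(a)** Choose $m$ pairs of interior points $x^\pm$ whose vectors $\xi_1(x^+)-\xi_1(x^-)$ form a basis. For a given pair, draw a fair sign $\varsigma$ and issue $\frac K2(x-x^\varsigma)^2$ with $K$ large. The observed quantity $-2\varsigma K(x-x^\varsigma)$ is bounded independently of $K$. Its conditional mean is
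$$\langle\xi_1(x^+)-\xi_1(x^-),\theta_1\rangle+O(1/K).$$
Take $K\ge k$, average over $\lfloor k/m\rfloor$ rounds for each pair, and apply Chebyshev's inequality to the martingale differences.

**(b)** We show how to halve an error bound $\Delta$ in $O(1/\Delta)$ rounds. Consider affine curves $c$ in $X^\circ$ with both coordinates increasing, and put $z=\xi_i(c(2/3))-\xi_i(c(1/3))$. These vectors span $\mathbb R^m$. Otherwise some $\langle\xi_i,b\rangle$ with $b\ne0$ would have zero derivative along an open cone of directions, and would be constant. For each agent, fix $m$ curves that give a basis. Let $L$ bound $\|\xi_i\|$ and all $\|(\xi_i\circ c)'\|$, and let $\Delta_0=\max_i\operatorname{diam}\Theta_i$.

Suppose $\|\hat\theta_i-\theta_i\|\le\Delta\le\Delta_0$. Let $u$ be uniform on $[-U,U]$, where $U=2L\Delta_0+W$. Use the probe with
$$h(s)=R(s)-\langle\xi_i(c(s)),\hat\theta_i\rangle,$$
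where $R$ is smooth, $R'\ge2L\Delta$, and $R(s)=2L\Delta(s-\frac12)$ on $J=[\frac13,\frac23]$. Take $-R(1/6)$ and $R(5/6)$ larger than $U+W+L\Delta_0+1$.

Then $G_\theta'\ge L\Delta$, and $G_\theta$ crosses every possible $y$ cleanly in $[\frac16,\frac56]$, with $\kappa=\min\{L\Delta,1/6\}$. Whatever the shock, $G_\theta(J)$ lies inside the range of $y$. Therefore
$$\pi:=\mathbb P(s^*\in J)=\frac{2L\Delta/3+\langle z,\theta_i-\hat\theta_i\rangle}{2U}=O(\Delta). \tag{2}$$

Fix a small constant $\epsilon_0$. The planner knows a bound on the density of $s^*$. By Lemma 3 with small $\eta$, it can make the conditional probability of the observable event $\{c_1^{-1}(x_1)\in J\}$ differ from $\pi$ by at most $\epsilon_0\Delta$. The indicator of this event has conditional variance $O(\Delta)$. Over $N$ rounds, its frequency is thus within $2\epsilon_0\Delta$ of $\pi$, except with probability $O(1/(N\Delta))$.

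Do this for all $2m$ curves, solve the equations (2), and project onto $\Theta_i$. If $\epsilon_0$ is small enough, the new error is at most $\Delta/2$.

Now run stages $t=0,\dots,T-1$ with $\Delta_t=2^{-t}\Delta_0$ and $N_t=\lceil A2^{(t+T)/2}\rceil$. The total failure probability is $O(A^{-1}\sum_t2^{-(T-t)/2})$, which is at most $\delta_0$ for a large constant $A$. The procedure takes $O(2^T)$ rounds and has error at most $2^{-T}\Delta_0$. ∎

In case (c), learning is compatible with steering at any speed.

**Corollary 1.** In case (c), suppose each $\Phi_i$ is real analytic on $X^\circ$. Let $x^d\in X^\circ$ be a desired response, $v^d\in\mathbb R^n$ the desired incentive values, and $\varepsilon_k\downarrow0$ any positive sequence. There is a planner with $\gamma^k(x^d)=v^d$ in every round such that, almost surely, for all large $k$ the equilibrium is unique and
$$\|\hat\theta^k-\theta\|+\|x^k-x^d\|+\|\gamma^k(x^k)-v^d\|\le\varepsilon_k.$$

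*Proof.* By analyticity, the points $x^0$ of Algorithm 1 can be taken in any open subset of $X^\circ$. In the $r$th block of $nm$ rounds, take them within $\varepsilon_{(r+1)nm}/4$ of $x^d$ and different from it in every coordinate.

In each round, add $v_i^d-\gamma_i(x^d)\zeta_i(x_{-i})$ to every agent's total incentive $\gamma_i$. Here $\zeta_i$ is smooth, equals $1$ at $x^d_{-i}$, and vanishes near $x^0_{-i}$. This changes no best response.

Run the block with failure probability $2^{-r}$ and with enough accuracy that each of the three terms is at most $\varepsilon_{(r+1)nm}/3$. Report its estimate during the next block. The Borel–Cantelli lemma completes the proof. ∎

## 6 Examples

We apply the results to the two families of games simulated in [1].

### 6.1 Coupled oscillators

Let $f_i=-\theta_i\cos x_i+\sum_{j\ne i}\cos(x_i-x_j)$, with phases restricted to $[-1,1]$. The coupling is known and can be absorbed into the incentive. Thus $m=1$ and $\xi_i=\sin x_i$, so the parameter is private. With two oscillators, the minimax error is of order $1/k$. With three, three rounds give any accuracy.

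### 6.2 Bertrand competition

With linear demand and centered prices, firm 1 has $D_1f_1=\alpha x_1+\mu x_2$. In a duopoly, one round reveals the cross-price coefficient $\mu$ to any accuracy, while the own-price coefficient $\alpha$ can be learned only at rate $1/k$. A third regulated firm removes this barrier, even if it sells in an unrelated market.

An idealized calculation, not used in the proofs, shows why the size of the shock drops out. Neglect the motion of $x_1$, let $x_2=\rho\sin\psi$, and use the marginal incentive $\psi/M-\hat\mu x_2$. Equation (1) becomes Kepler's equation
$$\psi+e\sin\psi=My,\qquad e=M\rho(\mu-\hat\mu).$$
Suppose $|e|<1$ and the tax makes $My$ uniform modulo $2\pi$. Then $\psi$ modulo $2\pi$ has density $(1+e\cos\psi)/(2\pi)$, whatever the shock. Hence $2\cos\psi/(M\rho)$ is an unbiased estimate of $\mu-\hat\mu$. Each improvement of $\hat\mu$ permits a larger $M$, and so a smaller variance.

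## 7 Conclusion

We have determined the minimax rate of utility learning from noisy Nash play for every number of agents. A second agent improves the rate from $k^{-1/2}$ to at least $k^{-1}$. With a third, the number of rounds no longer depends on the accuracy, the confidence or the size of the shocks.

The results rely on exact equilibrium play and exact observation of actions. The incentives become finer, and larger away from equilibrium, as the accuracy improves. We have not determined the best rate for a basis fixed independently of the accuracy, or for approximate equilibria. We also do not claim that $nm$ rounds are necessary.

## Appendix A. Proof of Lemma 1

Put $d_0=2B+2$ and $A=4Y(d_0+1)/\varepsilon^2$. Choose an integer $T$ so large that
$$\tau:=(d_0-\varepsilon)/T\le\min\{1/2,\ \delta/(8A)\},$$
and let $d_t=d_0-t\tau$.

**Edges.** In the $(a,h)$-plane, put $L_l=(1,-l)$ and $R_r=(-1,r)$. An *edge with label* $[l,r]$ is a directed segment that is a positive multiple of $L_l$ or $R_r$. Its *pivot* is $l$ or $r$, respectively, and its *weight* is its horizontal extent. Edges are parameterized affinely, and we identify them with their parameter intervals. For $d=r-l>\tau$,
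$$L_l=\frac d{d-\tau}L_{l+\tau}+\frac\tau{d-\tau}R_r,\qquad R_r=\frac d{d-\tau}R_{r-\tau}+\frac\tau{d-\tau}L_l. \tag{3}$$
The first identity splits an edge into two edges with label $[l+\tau,r]$. The second gives two edges with label $[l,r-\tau]$.

**Construction.** Let $P_0:[0,1]\to\mathbb R^2$ run from $(0,-Y)$ to $(0,Y)$ by alternating equal small multiples of $L_{-B-1}$ and $R_{B+1}$, with $|a|\le\rho/2$. These are the edges of generation $0$. They have label $[-B-1,B+1]$ and total weight $4Y/d_0$.

For $t=0,\dots,T$, divide each edge of generation $t$ into two short end pieces, its *buffers*, and a middle piece, its *core*. Make the total length of this generation's buffers at most $\delta/(2(B+2)(T+1))$. Let $\omega_t>0$ be their least weight.

If $t<T$, use (3) to write the displacement along each core as $v+v'$. Replace the core by $N$ repetitions of the steps $v/N,\ v'/N$, giving each repetition an equal share of the parameter interval. The new edges are the *children* of the old edge, and the new curve is $P_{t+1}$. Labels of generation $t$ have length $d_t$, and $\|P_{t+1}-P_t\|_\infty\to0$ as $N\to\infty$.

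Finally, smooth each corner of $P_T$ by convolution with a narrow even kernel that is positive inside its support. Call the result $P=(a,h)$. For an edge $e$ of generation $T$, let $I_e$ be $e$ with the outer halves of its buffers removed. Choose the successive $N$ so large, and the kernel so narrow, that $P=P_T$ on every $I_e$ and that $P$ and all curves after $P_t$ stay within
$$\min\Big\{\frac\rho2,\ \frac{\tau\omega_t}{4(B+2)}\Big\} \tag{4}$$
of $P_t$, for every $t$. On $I_e$, let $\lambda$ be the midpoint of the label of $e$. Elsewhere let $\lambda=0$.

**A weight bound.** By (3), the children of an edge of generation $t$ have total weight at most $(d_t+\tau)/(d_t-\tau)$ times its own. Consequently, any family of edges in which none descends from another has total weight at most
$$\frac{4Y}{d_0}\prod_{t=0}^{T-1}\frac{d_t+\tau}{d_t-\tau}=\frac{4Y}{d_0}\cdot\frac{d_0(d_0+\tau)}{\varepsilon(\varepsilon+\tau)}\le A. \tag{5}$$
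This bound does not grow as $\tau\to0$.

**Proof of (a).** Let $G_t$ and $G$ be the values of $h+g(a)$ along $P_t$ and $P$. The map $(a,h)\mapsto h+g(a)$ is $(B+2)$-Lipschitz, so (4) gives
$$\|G-G_t\|_\infty\le\tau\omega_t/4. \tag{6}$$

Call an edge *critical* if its pivot is at distance less than $3\tau$ from $\mu$. Call it *live* if none of its proper ancestors is critical. The label of every live edge contains $[\mu-2\tau,\mu+2\tau]$. Indeed, this holds in generation $0$, and passing to the children of a noncritical edge moves only the pivot end of its label, by $\tau$.

Along an edge of generation $t$, the derivative of $G_t$ with respect to horizontal distance traveled is $g'-l$ or $r-g'$. It is therefore at least $\tau$ on live edges, and at most $4\tau$ on live critical edges.

Let the exceptional set be the union, over $t$, of the images under $G_t$ of the buffers and the live critical edges of generation $t$. The buffers contribute measure at most $\delta/2$. No live critical edge descends from another, so by (5) these edges contribute at most $4\tau A\le\delta/2$.

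Let $y\in[-Y,Y]$ be nonexceptional. Since $G_0$ increases from $-Y$ to $Y$, it takes the value $y$ on some edge $e_0$. This edge is not critical, and the value is taken in its core. All children of $e_0$ are then live. Hence $G_1$ is increasing on $e_0$, and it has the same values as $G_0$ at the ends of the core. Continuing, we obtain live noncritical edges
$$[0,1]=:e_{-1}\supset e_0\supset\dots\supset e_T$$
such that $G_t$ is increasing on $e_{t-1}$ and takes the value $y$ in the core of $e_t$.

Across each buffer of $e_t$, the function $G_t$ rises by at least $\tau\omega_t$. By (6), $G\le y-3\tau\omega_t/4$ on the part of $e_{t-1}$ to the left of $e_t$. Likewise, $G\le y-\tau\omega_T/4$ on the outer half of the left buffer of $e_T$. The symmetric bounds hold on the right. On $I=I_{e_T}$ we have $G'=G_T'\ge\tau|a'|>0$.

There are finitely many edges, so the crossing is $\kappa$-clean in $I$ for some $\kappa>0$ that depends only on the construction. The label of $e_T$ contains $\mu$ and has length $\varepsilon$. Thus $|\lambda-\mu|\le\varepsilon$ on $I$.

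**Proof of (b).** We first arrange that
$$s<s'\ \text{ and }\ a(s)=a(s')\quad\Longrightarrow\quad h(s)<h(s'). \tag{7}$$
This holds for $P_0$, along which $h$ increases.

Suppose a curve satisfying (7) is modified on finitely many fixed compact intervals. Suppose each lies in the interior of a fixed larger interval on which some $h+\nu a$ is strictly increasing after the modification. We claim that (7) persists if the modification is uniformly small. It holds for two unmodified parameters, and for two parameters in the same larger interval. All other pairs satisfy $s'-s\ge\epsilon_1$ for a fixed $\epsilon_1>0$. On that compact set of pairs, (7) says that
$$\max\{|a(s)-a(s')|,\ h(s')-h(s)\}>0,$$
which is stable under small uniform changes. This proves the claim.

Refinement of a core is such a modification: take the parent edge as the larger interval, and $\nu$ in the interior of the children's label. Smoothing a corner is another. If both adjacent directions are of type $L$, take $\nu$ above both pivots. If both are of type $R$, take it below both. If they are $L_l$ and $R_r$, then (7) forces $l<r$, and we take $\nu\in(l,r)$.

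We may therefore assume that $P$ satisfies (7), and that every $s$ admits a $\nu$ with $h'(s)+\nu a'(s)>0$. Moreover, $a'$ has at most one zero near each corner, so the level sets of $a$ are finite.

Fix $z_0\in[-2,2]$, and let $s_1<\dots<s_r$ be the solutions of $a(s)=z_0$, if any. Choose corresponding numbers $\nu_1,\dots,\nu_r$. By (7), $h(s_1)<\dots<h(s_r)$. Hence there is a smooth $Q:\mathbb R\to\mathbb R$ with $\inf Q'>0$ that agrees with $h+\nu_j(a-z_0)$ near each $s_j$ in $[0,1]$. Let $\nu(s)$ be smooth, compactly supported, and equal to $\nu_j$ near $s_j$. Set
$$H_{z_0}(s,z)=Q(s)-\nu(s)(z-z_0).$$
For $z$ in a small neighborhood $V$ of $z_0$, we have $\partial_sH_{z_0}\ge\frac12\inf Q'$. Also, $H_{z_0}(s,a(s))=h(s)$ whenever $a(s)\in V$. A finite partition of unity in $z$ combines these functions into the required $H$. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 2

We use the two-point method [11]. Let $b$ be a private direction for agent 1; when $n=1$, every direction is private. Scale $b$ so that $\theta_1(t)=\bar\theta_1+tb$ lies in $\Theta_1$ for $|t|\le1$, where $\bar\theta_1$ is an interior point. Write $\langle\xi_1(x),b\rangle=\alpha(x_1)$, and extend $\alpha$ to $\mathbb R$ by $\alpha(z)=\alpha(\Pi z)$.

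Let the shocks be i.i.d. with density $\varphi(w)=W^{-1}\cos^2(\pi w/(2W))$ on $[-W,W]$. Both $\varphi$ and $\sqrt\varphi$ are Lipschitz on $\mathbb R$. Put $M=W+\|\alpha\|_\infty$. Constants $C$ below do not depend on the incentive.

**One round.** Fix an admissible $\gamma$. If $n=2$, fix $\theta_2$, reveal $w_2$ to the planner, and condition on it. Let $x(z)$ be the profile in which agent 1 plays $\Pi z$ and agent 2, if present, plays its best response. This profile does not depend on $t$. Define
$$G_t(z)=D_1(f_1+\gamma_1)\big(x(z);\theta_1(t)\big)+z-\Pi z=G_0(z)+t\alpha(z).$$
The function $G_t$ is Lipschitz and has slope $1$ outside $[-1,1]$. Every root of $G_t(z)=-w_1$ gives a Nash equilibrium $x(z)$.

Let nature select the smallest root and reveal it, which can only help the planner. With $\bar G_t(z)=\sup_{z'\le z}G_t(z')$, this root is at most $z$ exactly when $-w_1\le\bar G_t(z)$. Its density is therefore
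$$p_t=\bar G_t'\,\varphi(\bar G_t).$$

**One agent.** Admissibility makes $G_t$ increasing for $|t|\le1$. Hence $\bar G_t=G_t$ and $|\alpha'|\le G_0'$ almost everywhere. It follows that $|\sqrt{G_t'}-\sqrt{G_0'}|\le|t|\sqrt{G_0'}$.

The difference $|\sqrt{\varphi(G_t)}-\sqrt{\varphi(G_0)}|$ is at most $C|t|$ and vanishes unless $|G_t|\le M$. Therefore
$$\|\sqrt{p_t}-\sqrt{p_0}\|_2\le|t|+C|t|\Big(\int_{|G_t|\le M}G_t'\Big)^{1/2}=\big(1+C\sqrt{2M}\big)|t|.$$
This holds conditionally on every history. For small $t$, the Hellinger affinity of the two $k$-round transcripts is thus at least $(1-Ct^2)^k$. Their total variation distance is at most $C\sqrt k\,|t|$.

**Two agents.** Now $G_t$ need not be monotone. We use the contraction
$$\int|\bar G_t'-\bar G_0'|\le\int|G_t'-G_0'|=|t|\int|\alpha'|, \tag{8}$$
a version of a standard estimate for hysteresis operators [12].

To prove it, put $r_t=\bar G_t-G_t\ge0$. Almost everywhere on $\{r_t>r_0\}$, we have $\bar G_t'=0\le\bar G_0'$. On this set, therefore,
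$$|\bar G_t'-\bar G_0'|+|r_t-r_0|'=G_0'-G_t'\le|G_t'-G_0'|.$$
By symmetry, the left side is also at most $|G_t'-G_0'|$ on $\{r_t<r_0\}$. The same bound holds almost everywhere on $\{r_t=r_0\}$, where $r_t'=r_0'$. Since $r_t=r_0=0$ on $(-\infty,-1]$, integration gives (8).

We also have $|\bar G_t-\bar G_0|\le|t|\|\alpha\|_\infty$. Consequently,
$$\|p_t-p_0\|_1\le\|\varphi\|_\infty|t|\int|\alpha'|+C|t|\int_{|\bar G_0|\le M}\bar G_0'\le C|t|.$$
Coupling the rounds successively bounds the total variation distance of the transcripts by $Ck|t|$.

**Conclusion.** Take $t=\epsilon_0k^{-1/2}$ for one agent and $t=\epsilon_0/k$ for two, with $\epsilon_0$ so small that the distance is at most $1/4$. An estimator with accuracy $\varepsilon<t\|b\|/2$ and success probability at least $3/4$ under both types would force the distance to be at least $1/2$. Hence $\mathcal E(k)\ge t\|b\|/2$. ∎
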